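# MARGIN-BASED GENERALIZATION FOR NEURAL NETWORKS WITH INPUT PERTURBATIONS OF ARBITRARY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based generalization bounds for neural networks with perturbed inputs grow with the Euclidean size of the perturbation, and hence with the input dimension. We ask what it costs to cover perturbations of all sizes at once. For random noise it costs at most logarithmic factors. For adversarial perturbations of bias-free ReLU networks of width $h$, the cost is polynomially equivalent to the Banach–Mazur entropy of the $h$-dimensional linear images of the attack set. In particular, there is a polynomial margin bound for $\ell_\infty$ attacks that involves neither the input dimension nor the radius. With bounded depth and normalized norms, an $\ell_p$ attack with dual exponent $q$ requires $h^2$ samples for $p>2$, $h^{1+q/2}$ samples for $1<p<2$, and $2^{\Theta(h)}$ samples for $p=1$. Here upper and lower bounds match up to logarithms. A single unpenalized output bias restores the dependence on the dimension.

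2020 *Mathematics Subject Classification.* Primary 68Q32; Secondary 46B07.

*Key words and phrases.* Generalization bound, margin loss function, adversarial perturbation, Banach–Mazur distance.

## 1. Introduction

A trained classifier often receives inputs that have been altered, by accident or on purpose. Its performance on altered training inputs can be measured, and a generalization bound says how far this measurement can be trusted.

For clean inputs, Bartlett et al. [5], Neyshabur et al. [15] and Golowich et al. [11] proved margin bounds in terms of the norms of the weights and inputs. For an $\ell_\infty$ attack of radius $\epsilon$ on $\mathbb R^n$, Yin et al. [22] showed that the adversarial Rademacher complexity contains a term proportional to $\epsilon\sqrt n$; see also Awasthi et al. [3]. Xiao et al. [21] extended the bound of [15] to attacks by adding the Euclidean radius of the attack to the norm of the input. The bounds of Wei and Ma [19] and Xiao et al. [20] also involve the norms of the perturbed inputs.

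Choe et al. [8] studied Gaussian input noise and obtained an additional term proportional to $n$. From its resemblance to the adversarial term, they suggested that it matters little whether the perturbation is random. They also wished for one bound covering every kind of perturbation. Random and adversarial perturbations are known to affect the accuracy of a fixed classifier differently [9], but that does not determine the generalization gap.

In this paper we ask how many samples are needed for a bound that covers all perturbations of a given kind, whatever their size. We use the networks of [8], which have ReLU activations, no biases, and width $h$.

For random noise, the bounds of [15] and [11] hold, up to logarithms, for all noise distributions simultaneously (Theorem 2.2). For adversarial perturbations the radius can also be removed, but the shape of the attack matters. A polynomial bound exists exactly when the $h$-dimensional linear images of the attack sets have polynomial entropy in the Banach–Mazur distance (Theorems 3.3 and 3.6). This condition holds for $\ell_p$ attacks if and only if $p>1$. We determine the exponent of $h$ for every $p>1$ other than $2$ (Corollary 3.5 and Theorem 3.7).

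To our knowledge, this gives the first polynomial bound for $\ell_\infty$ attacks on spectrally bounded deep networks that is free of $\epsilon\sqrt n$. It does not contradict [22]. The complexity studied there is that of the unclipped robust margin, and it can be made large by a shift common to all inputs.

Our key observation is that homogeneity converts a margin into a *relative* tolerance on the attack set. Such a tolerance is an assumption in the learning model of Ashtiani et al. [2]. It lets us use the embedding theorems for subspaces of $L_q$ [7, 13, 18]. Our lower bounds store information in $\ell_q$ norms following the ideas of Li et al. [14] for the subspace sketch problem, where the same exponents occur. The additional step is to make the adversary decode this information at a constant margin. The entropy of the whole Banach–Mazur compactum was studied by Pisier [16].

### 1.1. Preliminaries

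The inputs $x\in\mathbb R^n$ satisfy $\|x\|_2\le B$, and the labels lie in $\{1,\dots,k\}$. The sample consists of $m\ge2$ independent draws from a distribution $\mathcal D$. We consider networks
$$f_{\mathbf w}(x)=W_d\phi(W_{d-1}\cdots\phi(W_1x)),\qquad d\ge2,$$
where $\phi$ is the ReLU function and each hidden layer has $h\ge k\ge2$ units. Let $\mathcal F_S$ be the class of networks with $\prod_i\|W_i\|_2\le S$. We fix a margin $\gamma>0$, put
$$A=BS/\gamma,$$
and assume $A\ge2$. By rescaling the layers, inputs and perturbations, we may assume in proofs of upper bounds that
$$B=1,\qquad \|W_i\|_2\le1,\qquad \gamma=1/A.\tag{1}$$

The margin of an output $a\in\mathbb R^k$ is $\mu(a,y)=a[y]-\max_{j\ne y}a[j]$. It is positively homogeneous and $2$-Lipschitz in $a$. We write $\mathbb B_p$ for the unit $\ell_p$ ball and $q$ for the dual exponent of $p$. The constants $C,c>0$ are absolute unless they have a subscript. The usual measurability conventions apply.

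The first lemma is the symmetrization argument of Bartlett [4].

**Lemma 1.1.** *Let $\Psi$ be a class of real functions of $(x,y)$. Suppose that for any $2m$ examples there is a list of at most $e^H$ index sets such that, for each $\psi\in\Psi$, some $I$ in the list satisfies*
$$\{i:\psi(x_i,y_i)\le0\}\subset I\subset\{i:\psi(x_i,y_i)\le\gamma\}.\tag{2}$$
*Then with probability at least $1-\delta$, for all $\psi\in\Psi$, the probability of $\{\psi\le0\}$ exceeds the sample frequency of $\{\psi\le\gamma\}$ by at most $t=\sqrt{8(H+\ln(2/\delta))/m}$.*

*Proof.* Suppose that some $\psi$ violates the conclusion. By Chebyshev's inequality, with probability at least $1/2$ the frequency of $\{\psi\le0\}$ in a second sample is at least its probability minus $t/2$. Some $I$ in the list then has at least $mt/2$ more indices in the second sample than in the first. Under random swaps of corresponding examples, Hoeffding's inequality bounds the probability of this by $e^{H-mt^2/8}=\delta/2$. □

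The second lemma is a perceptron covering argument of the kind used by Zhang [23].

**Lemma 1.2.** *Let $a_1,\dots,a_{2m}$ have Euclidean norm at most $1$, and let $\mathcal W$ be a set of matrices with at most $h$ rows and Frobenius norm at most $F$. In the seminorm $\max_i\|Wa_i\|_2$, the set $\mathcal W$ contains an $\eta$-net of size at most $\exp(CF^2\eta^{-2}(h+\ln m))$.*

*Proof.* Take a $1/2$-net of the unit sphere with at most $5^h$ points, and start from $\hat W=0$. While $v=(W-\hat W)a_i$ has norm greater than $\eta$ for some $i$, choose $e$ in the net with $\langle e,v\rangle\ge\eta/2$, and add $\frac\eta2ea_i^T$ to $\hat W$. Each step lowers $\|W-\hat W\|_F^2$ by at least $\eta^2/4$. Hence there are at most $(1+2m5^h)^{4F^2/\eta^2}$ outcomes. Apply this with $\eta/2$ and move the centers into $\mathcal W$. □

Finally, we quote the embedding theorem. It is due to Talagrand [18] for $q=1$; for $q>1$ see [13, Section 15.5]. Both build on [7].

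**Theorem 1.3.** *Let $1\le q<\infty$ and $0<\eta\le1/2$. Every $r$-dimensional subspace of $\ell_q$ is $(1+\eta)$-isomorphic to a subspace of $\ell_q^J$ with $J\le C_q\eta^{-2}r^{\max(1,q/2)}\ln^3(r/\eta)$.*

### 1.2. Outline of the paper

Section 2 treats random noise. Section 3 gives upper and lower bounds for adversarial perturbations, and then compares the two settings.

## 2. Neural networks with random input noise

In this section the networks may have arbitrary biases in every layer.

**The input noise.** For a probability distribution $\nu$ on $\mathbb R^n$, define
$$L^\nu_\gamma(f)=\Pr_{(x,y)\sim\mathcal D,\ u\sim\nu}[\mu(f(x+u),y)\le\gamma],$$
where $u$ is independent of $(x,y)$. Replacing $\mathcal D$ by the empirical distribution gives $\hat L^\nu_\gamma$.

In [8] the noise level is tied to the margin, so the clean empirical loss can be used. For noise of arbitrary size the empirical term has to see the noise. The two versions are related by $\hat L_\gamma^\nu\le\hat L_{2\gamma}+\nu\{u:2S\|u\|_2>\gamma\}$, where $\hat L_{2\gamma}$ is the clean loss.

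### 2.1. Generalization bound for all noise distributions

Put $\phi_b(t)=\phi(t+b)-\phi(b)$, applied coordinatewise. This function vanishes at $t=0$ and is $1$-Lipschitz in each of $t$ and $b$.

**Lemma 2.1.** *Assume* (1). *For each network $f$ and each $u\in\mathbb R^n$ there are $b_1,\dots,b_{d-1}\in[-1,1]^h$ and $b_d\in[0,3k]^k$ such that*
$$\tilde f(x)=b_d+W_d\phi_{b_{d-1}}(W_{d-1}\cdots\phi_{b_1}(W_1x))$$
*has the following property. For $\|x\|_2\le1$ and $0\le t\le1/2$, we have $\mu(f(x+u),y)\le t$ if and only if $\mu(\tilde f(x),y)\le t$.*

*Proof.* First let $b_1,\dots,b_{d-1}$ be the preactivations of $f$ at the input $u$, and let $b_d=f(u)$. Then $\tilde f(x)=f(x+u)$. Every argument of $\phi_{b_i}$ has norm at most $1$, so clipping the coordinates of $b_i$ to $[-1,1]$ changes nothing.

Next sort the coordinates of $b_d$, shorten each consecutive gap larger than $3$ to $3$, and translate the minimum to $0$. A difference $b_d[y]-b_d[j]$ that changes keeps its sign and has absolute value at least $3$ before and after. The corresponding output difference therefore stays at least $1$ or stays at most $-1$. □

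**Theorem 2.2.** *Each of the following holds with probability at least $1-\delta$, simultaneously for all the networks specified and all distributions $\nu$.*

(a) *Fix $\rho\ge d$. For $f\in\mathcal F_S$ with $\sum_i\|W_i\|_F^2/\|W_i\|_2^2\le\rho$,*
$$L_0^\nu(f)\le\hat L_\gamma^\nu(f)+C\sqrt{\frac{A^2d^2\rho(h+\ln m)+dh\ln(dhA)+\ln(2/\delta)}m}.$$

(b) *Let $k=2$ and fix $A_F\ge2$. For networks of any width with $B\prod_i\|W_i\|_F\le\gamma A_F$,*
$$L_0^\nu(f)\le\hat L_\gamma^\nu(f)+C\sqrt{\frac{A_F^2\,d\ln(dm)+\ln(2/\delta)}m}.$$

*Proof.* It suffices to treat all point masses $\nu$ simultaneously and then integrate. By Lemma 2.1 we may work with the networks $\tilde f$ on clean inputs.

(a) Fix $2m$ examples and let $\eta=\gamma/(8d)$. Record the integers $\lceil\|W_i\|_F^2\rceil\le h$, whose sum is at most $2\rho$. Round each $b_i$ to a grid with Euclidean error at most $\eta$. These data have at most $\exp(Cdh\ln(dhA))$ values.

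Approximate $W_1,\dots,W_d$ in turn by matrices of spectral norm at most $1$, applying Lemma 1.2 to the approximate activations of the preceding layer. This gives at most $\exp(C\rho\eta^{-2}(h+\ln m))$ further choices. Each layer adds at most $2\eta$ to the error, so the margins change by at most $\gamma/2$. The indices with approximate margin at most $\gamma/2$ satisfy (2), and Lemma 1.1 applies.

(b) We adapt the peeling argument of [11]. Normalize so that $B=1$, $\|W_i\|_F\le1$ and $\gamma=1/A_F$. Each hidden unit can be written as $\|w\|_2\,\phi_b(\langle w/\|w\|_2,a\rangle)$, where again $b$ may be clipped to $[-1,1]$. Rounding every such $b$ to a multiple of $1/(dm)$ moves the last hidden layer by at most $1/m$.

Let $a_i^{(l)}$ be the activation of layer $l$ at $x_i$, and let $\sigma_i$ be independent random signs. Put $Z_l=\sup\|\sum_i\sigma_ia_i^{(l)}\|_2$, with the supremum over rounded networks. The Frobenius constraint gives
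$$Z_l\le\max_b\ \sup\Big|\sum_i\sigma_i\phi_b(\langle w,a_i^{(l-1)}\rangle)\Big|,$$
where the supremum also runs over unit vectors $w$. Sum over the sign and the at most $3dm$ values of $b$, and use the contraction inequality [13, (4.20)]. For $t>0$ this yields
$$\mathbb Ee^{tZ_l}\le6dm\,\mathbb Ee^{tZ_{l-1}}.$$
Bounded differences give $\mathbb Ee^{tZ_0}\le e^{t\sqrt m+t^2m/2}$. Optimizing $t$, we get $\mathbb EZ_{d-1}\le C\sqrt{md\ln(dm)}$.

Since $b_d$ is bounded, the margins have Rademacher complexity at most $C\sqrt{d\ln(dm)/m}$. The margin bound of [12] bounds the gap by $C/\gamma$ times this complexity, plus $C\sqrt{\ln(2/\delta)/m}$. □

Neither $n$ nor the size of the noise appears, and $\nu$ may be chosen after the sample and the network are known.

## 3. Neural networks with adversarial perturbations

We return to networks without biases.

**The attack.** An attack is a compact convex set $U=-U$ in the input space. The robust margin is $\min_{u\in U}\mu(f(x+u),y)$. Let $L_\gamma^U(f)$ be the probability that it is at most $\gamma$, and let $\hat L_\gamma^U(f)$ be the sample frequency.

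**Entropy of a family of attacks.** Let $\mathcal U$ be a family of attacks, possibly in different dimensions. Consider lists of symmetric compact convex sets in $\mathbb R^h$ with the following property. For every $U\in\mathcal U$ and every linear map $W$ into $\mathbb R^h$, there are $Z$ in the list and an invertible matrix $T$ with
$$TZ\subset WU\subset(1+\eta)TZ.\tag{3}$$
Let $\mathcal H_{\mathcal U}(h,\eta)$ be the logarithm of the length of the shortest such list. It is the metric entropy of the sets $WU$ in the Banach–Mazur distance, and it does not depend on the radii of the attacks.

### 3.1. Generalization bounds for all radii

Write $\mu(f_{\mathbf w}(x),y)=G(W_1x,y)$, where $G$ depends only on $W_2,\dots,W_d$. For an attack $K\subset\mathbb R^h$ put $G^K(z,y)=\min_{v\in K}G(z+v,y)$. The robust margin is then $G^{W_1U}(W_1x,y)$. Under (1), both $G$ and $G^K$ are $2$-Lipschitz in $z$.

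**Lemma 3.1.** *Assume* (1). *Let $K\subset K'\subset(1+\eta)K$ and $\|z\|_2\le1$. Then $G^{K'}(z,y)\le G^K(z,y)$, and*
$$G^{K'}(z,y)\le0\quad\Longrightarrow\quad G^K(z,y)\le2\eta.$$

*Proof.* The first claim follows from $K\subset K'$. If $G(z+v,y)\le0$ with $v\in K'$, then homogeneity gives $G((z+v)/(1+\eta),y)\le0$. Now $v/(1+\eta)\in K$ and $\|z-z/(1+\eta)\|_2\le\eta$. □

The error $2\eta$ does not involve the diameter of $K$. We also need to count the remaining parameters without reference to their size.

**Lemma 3.2.** *Fix a polytope $P\subset\mathbb R^h$ defined by $J$ inequalities, a number $t$, and $2m$ pairs $(z_i,y_i)$. As $T,W_2,\dots,W_d$ range over all real matrices, the number of sets $\{i:G^{TP}(z_i,y_i)\le t\}$ is at most*
$$\exp\big(Cdh^2(dh+h\ln(J+dh)+\ln m)\big).$$

*Proof.* Fix $i$, an activation pattern, and a class $j\ne y_i$. Consider three conditions on $\xi\in\mathbb R^h$: it lies in $P$; the preactivations at $z_i+T\xi$ weakly agree with the pattern; and output $y_i$ exceeds output $j$ by at most $t$. They form a system $Q\xi\le b$ with at most $J+dh$ rows. Its entries are polynomials of degree at most $d$ in at most $dh^2$ parameters. We have $G^{TP}(z_i,y_i)\le t$ exactly when one of these systems is feasible.

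By the theorems of Farkas and Carathéodory, the system is infeasible exactly when $(0,\dots,0,-1)$ is a nonnegative combination of linearly independent rows of $[Q\ b]$. By Cramer's rule, this is determined by the signs of the square minors of $[Q\ b]$. Altogether there are at most $2mk\,2^{dh}(2(J+dh+1))^{h+1}$ minors, each of degree at most $d(h+1)$.

Warren's bound [10] states that $N$ polynomials of degree at most $D$ in $l$ variables have at most $(8eDN)^l$ sign patterns. This proves the lemma. □

**Theorem 3.3.** *Let $R\in[0,\infty]$ bound the Euclidean radii of the attacks in $\mathcal U$, and put*
$$\Lambda=\min\big\{h^2\ln A+dh+\ln m,\ \ \ln\big(dhA(2+R/B)\big)\big\}.$$
*With probability at least $1-\delta$, for all $f\in\mathcal F_S$ and all $U\in\mathcal U$ in $\mathbb R^n$,*
$$L_0^U(f)\le\hat L_\gamma^U(f)+C\sqrt{\frac{\mathcal H_{\mathcal U}\big(h,\frac1{16A}\big)+A^2h(h+\ln m)+dh^2\Lambda+\ln(2/\delta)}m}.$$

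*Proof.* Assume (1), let $\eta=\gamma/16$, and fix $2m$ examples. Given $f$ and $U$, choose $Z$ and $T$ as in (3) for $W=W_1$. By Lemma 1.2 with $F^2=h$, choose $z_i$ with $\|z_i-W_1x_i\|_2\le\eta$. The logarithm of the number of choices of $Z$ and $(z_i)$ is at most
$$\mathcal H_{\mathcal U}(h,\eta)+CA^2h(h+\ln m).$$
Denote the true robust margins by $\psi_i$. We construct a set satisfying (2) in two ways, one for each term of $\Lambda$.

First, take an $\eta/2$-net of the polar of $Z$ in the span of $Z$, with respect to the norm of that polar. After rescaling, it defines a polytope $P$ with $P\subset Z\subset(1+\eta)P$, given by $J\le(5/\eta)^h+2h$ inequalities. Thus $TP\subset W_1U\subset(1+3\eta)TP$. Let
$$I=\{i:G^{TP}(z_i,y_i)\le8\eta\}.$$
By Lemma 3.1, $\psi_i\le0$ implies $i\in I$, and $i\in I$ implies $\psi_i\le10\eta$. Lemma 3.2 counts these sets and gives the first term.

Second, suppose that $R<\infty$. By John's theorem we may assume that $Z$ contains the Euclidean unit ball of its span and lies in $\sqrt h\,\mathbb B_2$. Redefining $T$ as zero on the orthogonal complement, we have $\|T\|_2\le R$. Round $W_2,\dots,W_d$ inside the spectral unit ball to accuracy $\eta/(d(R+2))$, and then round $T$ to spectral accuracy $\eta/\sqrt h$. Each of these two operations changes $G^{TZ}(z_i,y_i)$ by at most $2\eta$.

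Let $I$ consist of the indices whose rounded value is at most $8\eta$. Then $\psi_i\le0$ implies $i\in I$, and $i\in I$ implies $\psi_i\le14\eta$. There are at most $\exp(Cdh^2\ln(dhA(2+R)))$ roundings. Lemma 1.1 completes the proof. □

Let $\mathcal U_p$ be the family of all linear images of $\ell_p$ balls. For example, $\mathcal U_\infty$ contains every attack with a separate budget for each feature. Define
$$\alpha(p)=1+\max(1,q/2).$$

**Lemma 3.4.** *For $1<p\le\infty$ and $0<\eta\le1/2$,*
$$\mathcal H_{\mathcal U_p}(h,\eta)\le C_p\,\eta^{-2}h^{\alpha(p)}\ln^4(h/\eta).$$
*For the family of all attacks, the entropy is at most $(C/\eta)^{2h}$.*

*Proof.* Let $K$ be a linear image of an $\ell_p$ ball, and identify its span with $\mathbb R^r$, $r\le h$. Its support function is the norm of an $r$-dimensional subspace of $\ell_q$. By Theorem 1.3 and John's theorem, after a linear change of variables this function is within a factor $1+\eta/4$ of $s\mapsto\|Qs\|_q$, where
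$$Q\in\mathbb R^{J\times r},\qquad \|s\|_2\le\|Qs\|_q\le\sqrt r\|s\|_2.$$
These matrices have an $\eta/8$-net of size $(C\sqrt r/\eta)^{Jr}$ in the $\ell_2\to\ell_q$ operator norm. Since $(1+\eta/4)(1+\eta/8)/(1-\eta/8)\le1+\eta$, the corresponding convex sets satisfy (3). Summing over $r$ proves the first claim.

For the second claim, a net of the dual ball embeds any $r$-dimensional norm into $\ell_\infty^J$ with distortion $1+\eta/4$ and $J\le(C/\eta)^r$. The same count applies. □

**Corollary 3.5.** *Let $1<p\le\infty$. With probability at least $1-\delta$, for all $f\in\mathcal F_S$ and all $U\in\mathcal U_p$ in $\mathbb R^n$,*
$$L_0^U(f)\le\hat L_\gamma^U(f)+C_p\sqrt{\frac{A^2h^{\alpha(p)}\ln^4(hA)+A^2h\ln m+dh^2\Lambda+\ln(2/\delta)}m},$$
*where $\Lambda=h^2\ln A+dh+\ln m$. For the balls $U=\epsilon\mathbb B_p$, simultaneously for all $\epsilon>0$, one may instead take $\Lambda=\ln(dhAn)$.*

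*Proof.* Combine Theorem 3.3 and Lemma 3.4. For the last claim, if $\epsilon\ge\sqrt nB$, then $u=-x$ is allowed and $\hat L^U_\gamma=1$. The remaining balls have Euclidean radius at most $nB$. □

For $p=\infty$, treating the attack as a Euclidean one in [21] gives the complexity $A^2d^2h\rho(1+\epsilon\sqrt n/B)^2$, up to logarithms. Corollary 3.5 gives $h^2(A^2+d)$, up to logarithms. This is smaller once $\epsilon^2n\gg hB^2$. When $\rho\ge h$, it is no larger than the clean bound of [15], again up to logarithms.

### 3.2. Lower bounds

In the examples below the network has outputs $(f,0)$ and every label is $1$, so the margin is the scalar $f$. Call a finite set of inputs *shattered* if, for each subset, the robust margin can be made greater than $\gamma$ on that subset and at most $0$ on its complement. If $\mathcal D$ is uniform on a shattered set of size at least $2m$, then every sample admits a choice with
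$$\hat L_\gamma^U(f)=0,\qquad L_0^U(f)\ge1/2.\tag{4}$$

We first show that the entropy in Theorem 3.3 is necessary.

**Theorem 3.6.** *Let $\mathcal U$ be closed under dilations and under $U\mapsto\{0\}\times U$, and let $0<\eta\le1/2$. If*
$$m\le\frac{c\,\mathcal H_{\mathcal U}(h,\eta)}{h^2\ln^2(h/\eta)},$$
*then there is a distribution for which every sample satisfies* (4) *with some $U\in\mathcal U$ and some two-layer network of width $2h$. Here $A\le Ch^{3/2}/\eta$.*

*Proof.* Write $\mathcal H=\mathcal H_{\mathcal U}(h,\eta)$. A maximal collection of images $WU$ with pairwise Banach–Mazur distances greater than $1+\eta$ has at least $e^{\mathcal H}$ members. At least $e^{\mathcal H}/(h+1)$ of them have the same dimension $r$. Place these in $\mathbb R^r$ so that $\mathbb B_2\subset K\subset\sqrt h\,\mathbb B_2$.

Their norms $\|\cdot\|_K$ are $1$-Lipschitz and take values in $[h^{-1/2},1]$ on the unit sphere. Since $(1+\eta/3)^2\le1+\eta$, any two of them differ somewhere on the sphere by more than $\eta/(3\sqrt h)$. Put $\beta=\eta/(48\sqrt h)$. On a $4\beta$-net with $J\le(C/\beta)^h$ points, any two differ by more than $8\beta$.

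By [1], a family of at least two $[0,1]$-valued functions on $J$ points with this separation has size at most $\exp(Cv\ln^2(J/\beta))$, where $v$ is its fat-shattering dimension at scale $\beta$. Hence $v\ge2m$ if $c$ is small.

Divide each of the $v$ shattered unit vectors by its threshold, which lies in $[h^{-1/2},1]$. This gives points $z_i$ with $\|z_i\|_2\le\sqrt h$. For each index set $I$ there is $K=WU$ with $\|z_i\|_K\ge1+\beta$ for $i\in I$, and $z_i\in K$ for $i\notin I$.

Take the inputs $(z_i,0)$, the attack $\{0\}\times tU$ with $t\ge\|W\|_2$, and the network
$$f(z,\xi)=\|z+W\xi/t\|_1.$$
Padding with zero coordinates puts the finitely many attacks in one space. The robust margin is the $\ell_1$ distance from $z_i$ to $K$, which is at least $\beta$ on $I$ and zero elsewhere. We may take $B=\sqrt h$, $S=C\sqrt h$ and $\gamma=\beta/2$. □

Thus such a family admits a sample size that is independent of $n$ and polynomial in $d,h,A$ if and only if its entropy is polynomial in $h$ and $1/\eta$. For $\ell_p$ balls we can find the exact exponent, using one fixed attack and a constant normalized margin.

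**Theorem 3.7.** *There is an absolute constant $A_0$ with the following property. Let $p\in[1,\infty]\setminus\{2\}$ and let $h$ be large. Then there are $n$, $\epsilon$ and $\mathcal D$ such that, for $U=\epsilon\mathbb B_p$, every sample of size*
$$m\le c_ph^{\alpha(p)}\quad(p>1),\qquad m\le e^{ch}\quad(p=1)$$
*satisfies* (4) *for some two-layer network of width $h$, with $A\le A_0$. For $p>1$ one may take $n\le h^{C_p}$.*

*Proof. Step 1: storing bits.* By Spielman [17], there are binary codes of constant rate and constant relative distance with encoding circuits of linear size. Append to each codeword an equally long constant string, and repeat the result a constant number of times. This gives an absolute constant $0<\Delta\le1/4$ and codes $E:\{0,1\}^\ell\to\{\pm1\}^r$, with circuits of size $O(r)$, such that
$$cr\le\ell\le\Delta^2r/16,\qquad 0\le\langle E(b),E(b')\rangle\le(1-4\Delta)r\quad(b\ne b').$$
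We take $r$ to be a small constant multiple of $h$. Put $\bar q=\max(q,2)$ and $\bar p=\min(p,2)$. Let $N=\lfloor(\Delta^2r/\bar q)^{\bar q/2}\rfloor$ if $p>1$, and $N=\lfloor e^{\Delta^2r/32}\rfloor$ if $p=1$.

Choose $\sigma_1,\dots,\sigma_N\in\{\pm1\}^r$ independently and uniformly. For a table $(b_1,\dots,b_N)$ of $N\ell$ bits, set $v_l=\sigma_l\circ E(b_l)$, where $\circ$ is the coordinatewise product. Call the table *good* if
$$\big\|\big(\langle v_l,\sigma_i\circ E(b)\rangle\big)_{l\le N}\big\|_{\bar q}\le(1-2\Delta)r\qquad\text{for all $i$ and all $b\ne b_i$}.\tag{5}$$

Fix the table, $i$ and $b$. The entry $l=i$ has absolute value at most $(1-4\Delta)r$. Given $\sigma_i$, the norm $F$ of the other entries is a convex $\sqrt r$-Lipschitz function of independent signs. Its mean is at most $\sqrt{\bar qr}\,N^{1/\bar q}$ for $p>1$ by Khintchine's inequality, and at most $\sqrt{2r\ln(2N)}$ for $p=1$. In both cases $\mathbb EF\le\Delta r$.

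Convex concentration [6, Theorem 6.10] gives $\Pr[F>\mathbb EF+t]\le e^{-t^2/(8r)}$. Hence (5) fails with probability at most $N2^\ell e^{-\Delta^2r/8}\le1/2$. Fix signs for which at least half of all tables are good. By the Sauer–Shelah lemma, there is a set $\Sigma$ of at least $N\ell/3$ pairs $(i,j)$ on which the bits $b_i[j]$ of good tables take all possible patterns.

*Step 2: reading a bit.* A circuit of size $O(r)$ takes inputs $(\sigma,e,b)$, checks that $e,b\in\{0,1\}^\ell$ have a common $1$, and computes the three blocks
$$\sigma,\qquad E(e),\qquad \sigma\circ E(b).$$
Its accepting computations are the assignments $\omega\in\{\pm1\}^s$, $s=O(r)$, that satisfy $O(r)$ clauses of three literals each.

For $\xi\in\mathbb R^s$, let $\xi^{(1)},\xi^{(2)},\xi^{(3)}$ be the coordinates belonging to these blocks. For a clause $\Gamma$, let $\Gamma(\xi)$ be the sum of its three signed variables. Define
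$$\Pi(\lambda,\xi)=\sum_{w=1}^s\big||\xi_w|-|\lambda|\big|+\sum_\Gamma\phi(-\lambda-\Gamma(\xi)).$$
For $z=(z_0,z',z'')\in\mathbb R^{1+2r}$ and $a\in\mathbb R^N$, put
$$f=|z_0-\lambda|+\Pi(\lambda,\xi)+\frac1r\Big(\|\sqrt rz'-\xi^{(1)}\|_1+\|\sqrt rz''-\xi^{(2)}\|_1+\Big\|\xi^{(3)}-\sum_la_lv_l\Big\|_1\Big).$$
If $p>2$, then $N\le r$, and we add $|\lambda-\sum_la_l|+2\sum_l\phi(-a_l)$ to $f$. Since
$$\big||\xi_w|-|\lambda|\big|=|\xi_w+\lambda|+|\xi_w-\lambda|-|\xi_w|-|\lambda|,$$
$f$ is a nonnegative bias-free two-layer network of width $O(r)$.

Let $e_j$ be the $j$th standard basis vector, and put $z_{ij}=(1,\sigma_i/\sqrt r,E(e_j)/\sqrt r)$. If $b_i[j]=1$, then $f$ vanishes at $z_{ij}$ when $\lambda=1$, $\xi$ is the computation on $(\sigma_i,e_j,b_i)$, and $a$ is the $i$th basis vector.

Conversely, let the table be good and put $\kappa=\Delta/2$. Suppose that $f<\kappa$ at $z_{ij}$ and that $\|a\|_{\bar p}\le1+\kappa$. For $p>2$ the latter condition is automatic, because $\|a\|_1\le1+f$. We claim that $b_i[j]=1$.

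Let $\omega=\operatorname{sign}\xi$. Then $|\lambda-1|<\kappa$ and $\|\xi-\omega\|_\infty<\kappa$. A clause violated by $\omega$ would contribute more than $2-4\kappa>\kappa$ to $f$. So $\omega$ is an accepting computation on some $(\sigma,e,b)$.

We have $\|E(e_j)-E(e)\|_1<2\kappa r$, which forces $e=e_j$ and hence $b[j]=1$. Moreover $\|\sigma_i\circ E(b)-\sum_la_lv_l\|_1<3\kappa r$, so
$$\Big\langle\sigma_i\circ E(b),\sum_la_lv_l\Big\rangle>(1-3\kappa)r\ge(1+\kappa)(1-2\Delta)r.$$
By Hölder's inequality and (5), $b=b_i$. This proves the claim.

*Step 3: realizing the attack.* Write $(\lambda,\xi,a)=V\zeta$, where $V$ is diagonal with entries $2(s+1)/\kappa$ on $(\lambda,\xi)$ and $1+\kappa$ on $a$. The zeros of $f$ found above have $\|\zeta\|_1\le\kappa/2+1/(1+\kappa)\le1$. For $p<2$, the condition $\|\zeta\|_p\le1$ implies $\|a\|_p\le1+\kappa$. Therefore the minimum of $f$ over $\zeta\in\mathbb B_p$ at $z_{ij}$ is zero if $b_i[j]=1$, and at least $\kappa$ otherwise.

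Represent each coordinate of $z$ as $J_1^{-1/2}$ times the sum of a block of $J_1$ input coordinates. Represent each coordinate of $\zeta$ as $\epsilon^{-1}J_2^{-1/q}$ times the sum of a block of $J_2$ input coordinates. The input $x_{ij}$ is constant on each block, with $z=z_{ij}$ and $\zeta=0$. It has norm $\sqrt3$.

The attack $\epsilon\mathbb B_p$ produces only $\zeta\in\mathbb B_p$, and it can produce each such $\zeta$ without changing $z$. It moves each coordinate of $z$ by at most $\epsilon J_1^{1/q-1/2}$. The map from the input to $\zeta$ has spectral norm $\epsilon^{-1}J_2^{1/2-1/q}$. Both numbers can be made at most $\tau=(Nr)^{-C}$:

- if $q<2$, take $J_1=1$, $\epsilon=\tau$ and $J_2$ large;
- if $q>2$, take $J_2=1$, $\epsilon=1/\tau$ and $J_1$ large.

In either case $n\le(Nr)^{C_p}$.

Scale the hidden units so that the two units computing $|z_0-\lambda|$ have output weight $1$ and the others have output weights $O(r^{-1/2})$. Then $\|W_2\|_2\le C$. The first layer has norm at most $C$ as a function of $z$, and norm polynomial in $Nr$ as a function of $\zeta$. With a large enough exponent in $\tau$, we have $\|W_1\|_2\le C$, and the movement of $z$ changes $f$ by at most $\kappa/2$. Hence the inputs $x_{ij}$, $(i,j)\in\Sigma$, are shattered with $\gamma=\kappa/3$. □

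The case $p=2$ is exceptional because only radii $\epsilon<B$ are nontrivial there. For that case the bound of [21] is already free of $n$ and $\epsilon$.

### 3.3. Comparison to random noise

Consider two-layer binary classifiers with $A$ a large constant. Up to logarithms in $h$ and $n$, the worst-case sample sizes for a small constant gap are as follows.

| Perturbations, of all sizes | Sample size |
|---|---|
| all random noises | at most $h$ |
| $\ell_p$ attacks, $2<p\le\infty$ | $h^2$ |
| $\ell_p$ attacks, $1<p<2$ | $h^{1+q/2}$ |
| $\ell_1$ attacks, or all attacks | $2^{\Theta(h)}$ |

The two settings also differ in the role of biases. Theorem 2.2 allows any biases. Corollary 3.5 allows those carried by a constant, unattacked input coordinate, since they are then counted in the norms. An uncounted bias brings the dimension back. The spectral idea in the next proof is from [14].

**Proposition 3.8.** *Let $B=1$, $0<\epsilon\le1$ and $U=\epsilon\mathbb B_\infty$, and let $D=\epsilon^2n$ be large. There is a distribution for which every sample of size $m\le cD/\ln^6D$ satisfies* (4) *for a two-layer network with one output bias. Here $h,A\le C\ln D$.*

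*Proof.* Let $r=2a+2$ be the largest even integer with $6r^62^r\le D$. For functions on $\{\pm1\}^r$, define
$$\mathcal K\beta(s)=\mathbb E_t\,\beta(t)|\langle s,t\rangle|,$$
with $t$ uniform. The eigenvalues of $\mathcal K$ are the Fourier coefficients of $|\sum_js_j|$. The constant character has eigenvalue $\lambda_0\ge1$.

For even $x$, the quantity $(|x+2|+|x-2|-2|x|)/4$ is the indicator of $x=0$. So the eigenvalue at degree $2j+2$ is the Fourier coefficient of degree $2j$ of the indicator of the middle slice of $\{\pm1\}^{2a}$. By double counting and the expansion of $(1-X^2)^a$, this coefficient is
$$(-1)^j\,2^{-2a}\binom{2a}a\binom aj\Big/\binom{2a}{2j}.$$
Vandermonde's identity and log-concavity give $\binom{2a}{2j}\le(a+1)\binom aj^2$. Hence all eigenvalues on even functions have absolute value at least $r^{-2}2^{-r/2}$.

Let $g$ be a uniformly random even function with values $\pm1$, and let $\beta$ be the even solution of $\mathcal K\beta=g$. By translation invariance, each $\beta(t)$ is a Rademacher sum of variance at most $r^42^r$. By Hoeffding's inequality, $\|\beta\|_\infty\le\Theta:=r^32^{r/2}$ with probability at least $1/2$. By the Sauer–Shelah lemma, the functions $g$ with this property take all sign patterns on some set $\Sigma$ of at least $2^r/6$ vertices.

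For such a $g$, put $J=\lceil4r^6/\epsilon^2\rceil$. Let $V$ have, for each $t$, $J$ columns equal to
$$\frac{\Theta-\beta(t)}{\epsilon J2^r\sqrt r}\,t.$$
Then $\|V\|_F\le1$, and $W=[I_r\ V]$ has at most $n$ columns; pad it with zero columns. Take $f(x)=b-\|Wx\|_1$ and $x_s=(s/\sqrt r,0)$. We have
$$\max_{u\in U}\|W(x_s+u)\|_1=\max_{s'\in\{\pm1\}^r}\Big(\frac{\langle s,s'\rangle+\Theta\lambda_0-g(s')}{\sqrt r}+\epsilon r\Big).$$
The maximum is attained at $s'=s$, because every other $s'$ has $\langle s,s'\rangle\le r-2$. With $b=\sqrt r+\Theta\lambda_0/\sqrt r+\epsilon r$, the robust margin at $x_s$ is $g(s)/\sqrt r$. Thus the inputs $x_s$, $s\in\Sigma$, are shattered with $\gamma=1/(2\sqrt r)$, $h=2r$ and $S\le C\sqrt r$. □

## 4. Conclusion

For bias-free ReLU networks, a margin bound need not depend on the input dimension or on the size of the perturbation. It does depend on whether the perturbation is random. All random noises together cost at most logarithmic factors, whereas the cost of an adversary is governed by the Banach–Mazur entropy of its attack sets.

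Our lower bounds concern margin bounds that hold for all networks in a class, so a particular training algorithm may do better. We have not determined the best joint dependence on $A$, $d$ and $h$. We also do not know whether the term of order $h^4$, which removes the last logarithm of $n$ in Corollary 3.5, can be lowered.
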